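\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\TeZO}{\texttt{TeZO}}

\title{A Short Proof of the \TeZO{} Variance Formula by Gaussian Replacement,\\
with a Corrected Convergence Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Low-rank perturbations lower the cost of zeroth-order (ZO) fine-tuning. The \TeZO{} estimator of \citet{sun2025} uses a sum of $r$ rank-one Gaussian products, and its theory rests on an exact formula for its mean and variance. The original proof is a long case analysis over row, column and rank indices. We prove the same formula in a few lines, for all dimensions and ranks. The terms that mix different summands keep their expectations when the summands are replaced by dense Gaussian matrices, so none of them has to be evaluated. We also examine the convergence theorem that was deduced from the formula. As printed it is false, both because the factor vectors are frozen and because a fixed perturbation rate leaves a bias. We give a counterexample for each cause. For redrawn factors and a sufficiently small perturbation rate, we give a short proof of the printed bound over the original range of step sizes.
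\end{abstract}

\section{Introduction}

Backpropagation accounts for much of the memory needed to fine-tune a large language model. ZO methods avoid it by comparing two loss values along a random direction \citep{spall1992,malladi2023}, and low-rank directions are cheaper to generate than dense ones \citep{chen2025,yu2025}. \TeZO{} \citep{sun2025} builds its direction from a canonical polyadic decomposition, with a row factor, a column factor and a temporal factor.

The entries of such a direction are dependent, which complicates its moments. Theorem~1 of \citet{sun2025} determines the mean and the variance of the estimator exactly. Its proof splits one quadratic expression into eight sums and another into two, examines the sixteen products, and splits one of those into eight more sums. Their Theorem~2 deduces a convergence rate.

\textbf{Our Motivations.} For an $m\times n$ matrix, the variance coefficient $\delta$ produced by that calculation satisfies
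\begin{equation}\label{eq:mix}
\delta+1=\frac1r\cdot 3(m+2)(n+2)+\Bigl(1-\frac1r\Bigr)(mn+2).
\end{equation}
The same number $k+2$ appears four times, with $k=1,m,n,mn$. This suggests a question: \textit{does the whole formula follow from one identity for a Gaussian vector in $\R^k$?}

It does. Our contributions are the following.
\begin{itemize}
\item We prove the expectation and variance theorem at full strength, with the exact constant. The proof never expands the perturbation into entries and never counts index patterns.
\item We give a short convergence proof for redrawn factors. It accounts for the finite-difference bias and yields the printed rate under explicit conditions.
\item We show that the convergence theorem cannot be proved as printed. Frozen factors and a fixed perturbation rate each refute it.
\end{itemize}

\section{Related Work}

\textbf{Moments of ZO Estimators.} For isotropic directions, \citet{ma2025} reduce the limiting variance to a fourth moment and bound it from both sides. The exact results closest to that of \citet{sun2025} concern the two-factor perturbation $\sum_s u_sv_s^\top$. \citet{kang2026} study its variance through Gaussian moments. \citet{kaya2026} obtain its full covariance and express the variance as the dense Gaussian value plus a term of order $1/r$.

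\textbf{Gaussian Replacement.} Exchanging independent summands for Gaussians with the same first two moments is the idea of \citet{lindeberg1922}. The instance used here amounts to the classical additivity of fourth cumulants, applied to the kurtosis matrix $\E[\|x\|^2xx^\top]-(d+2)I$ of \citet{mori1993}.

\textbf{Convergence and Bias.} Our descent argument follows the standard scheme of \citet{ghadimi2013}. Error terms that persist at a fixed perturbation rate are familiar from \citet{nesterov2017} and \citet{ajalloeian2020}. \citet{kaya2026} use trigonometric objectives to show that low-rank estimators can alter the dynamics, and our second counterexample is also trigonometric. \citet{dong2026} note, for their own method, that a frozen subspace controls only the projected gradient. Our first counterexample rests on the same observation.

\textbf{Our work.} The tools above are not new. What we add is their use to remove the case analysis from the theory of \TeZO, together with the correction of its convergence statement. No result of the cited papers is assumed in the proofs.

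\section{Preliminaries}

\textbf{Notations.} As in the theorems of \citet{sun2025}, the parameter is one matrix $W\in\R^{m\times n}$. We put $d=mn$ and use the Frobenius inner product and norm. A centered random matrix $X$ has covariance $\alpha I$ if $\E[\ip GX X]=\alpha G$ for every $G$.

\textbf{The Estimator.} Let $\tau_s\sim\mathcal N(0,1)$, $u_s\sim\mathcal N(0,I_m)$ and $v_s\sim\mathcal N(0,I_n)$, for $1\le s\le r$, be independent of each other and of the data sample $\xi$. For a perturbation rate $\rho>0$, define
\[
X_s=\tau_su_sv_s^\top,\qquad Z=\sum_{s=1}^rX_s,\qquad
\nabla^0f(W,\xi)=\frac{f(W+\rho Z,\xi)-f(W-\rho Z,\xi)}{2\rho}\,Z .
\]
We omit $\xi$ when it is held fixed. The two constants of the original analysis are
\[
\delta=1+mn+\frac{2mn+6(m+n)+10}{r},\qquad
\delta_\rho=\frac{15r^2(m+3)^3(n+3)^3+36r^3m^3n^3+r^4m^3n^3}{4}.
\]
Multiplying out the right side of Eq.~\eqref{eq:mix} confirms that it equals $\delta+1$.

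\textbf{The Optimizer.} To minimize $f(W)=\E_\xi f(W,\xi)$ from a deterministic $W_0$, one iterates
\begin{equation}\label{eq:iter}
W_{t+1}=W_t-\frac\eta r\,\nabla^0f(W_t,\xi_t),
\end{equation}
with new independent samples of $\xi$ and $\tau$ at each step. The factor $1/r$ is the normalization of the original proof; the original pseudocode absorbs it into $\eta$. We call the factors $u_s,v_s$ \emph{frozen} if they are sampled once, as in that pseudocode. We call them \emph{redrawn} if they are sampled independently at each step.

\section{Methodology}

\subsection{Replacing the Summands by Gaussians}

The variance is governed by the quartic form $q(Z)=\ip GZ^2\|Z\|^2$, where $G$ is the gradient. On a single summand, its expectation factors into three Gaussian moments, one each for $\tau$, $u$ and $v$. The mixed terms of $q(X_1+\dots+X_r)$ depend, in expectation, only on means and covariances. We may therefore read off their total from dense Gaussian summands, whose sum is simply a rescaled Gaussian. These two contributions are the two terms of Eq.~\eqref{eq:mix}.

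\subsection{Keeping the Finite-Difference Error as a Scalar}

At a positive perturbation rate the estimator is still a multiple of $Z$, so its error is described by one scalar. The bias that this scalar causes is controlled by a fourth moment, which the variance formula already supplies. Its effect on the second moment requires a sixth moment, which we bound by conditioning and convexity. Table~\ref{tb:compare} compares the two analyses.

\begin{table}[ht]
\centering
\caption{The moment calculations in the two analyses.}
\label{tb:compare}
\smallskip
\begin{tabular}{lll}
\toprule
Quantity & \citet{sun2025} & This paper\\
\midrule
Mean & four entrywise cases & covariances add\\
Variance & sixteen products, then eight more sums & one Gaussian identity and replacement\\
Sixth moment & a triple sum in five cases & triangle inequality and convexity\\
\bottomrule
\end{tabular}
\end{table}

\section{Theoretical Analysis}

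We state the results here and prove them in Appendix~\ref{ap:proofs}. The first is Theorem~1 of \citet{sun2025}.

\begin{theorem}[Expectation and Variance]\label{thm:var}
Let $m,n,r\ge1$ and let $f$ be differentiable at $W\in\R^{m\times n}$. Then
\[
\E_{\tau,u,v}\Bigl[\frac1r\lim_{\rho\to0}\nabla^0f(W)\Bigr]=\nabla f(W),\qquad
\E_{\tau,u,v}\Bigl\|\frac1r\lim_{\rho\to0}\nabla^0f(W)-\nabla f(W)\Bigr\|^2=\delta\,\|\nabla f(W)\|^2 .
\]
\end{theorem}

\begin{remark}
The temporal factor enters Eq.~\eqref{eq:mix} only through $\E\tau_s^4=3$. If it is removed, the same proof replaces this $3$ by $1$ and gives the coefficient $mn+1+2(m+n+1)/r$ of \citet{kaya2026}.
\end{remark}

For convergence we keep the two original assumptions. Neither one requires or excludes convexity.

\begin{assumption}\label{as:smooth}
For every $\xi$, the gradient $\nabla f(\cdot,\xi)$ is $\lambda$-Lipschitz.
\end{assumption}

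\begin{assumption}\label{as:noise}
For every $W$, we have $\E_\xi\nabla f(W,\xi)=\nabla f(W)$ and $\E_\xi\|\nabla f(W,\xi)-\nabla f(W)\|^2\le\sigma^2$.
\end{assumption}

Let $W_\star$ minimize $f$, and write
\[
D_0=f(W_0)-f(W_\star),\qquad \gamma=\rho^2\lambda^2\delta_\rho+\delta\sigma^2,\qquad
A_T=\frac1T\sum_{t=0}^{T-1}\E\|\nabla f(W_t)\|^2 .
\]
Theorem~2 of \citet{sun2025} asserts that $A_T=\mathcal O(\sqrt{\lambda D_0\gamma/T})$ when $\eta$ has order $\sqrt{D_0/(\lambda T\gamma)}$ and is at most $1/(\lambda(\delta+1))$. Its proof takes the conditional mean of the update direction to be $\nabla f(W_t)$. That step averages over $u,v$ as if they were redrawn, and it applies Theorem~\ref{thm:var} at a positive $\rho$. Case (i) below is the statement with these two premises made explicit. Cases (ii) and (iii) do without the second premise.

\begin{theorem}[Convergence]\label{thm:conv}
Let Assumptions~\ref{as:smooth} and~\ref{as:noise} hold, let the factors be redrawn, and let $0<\eta\le1/(\lambda(\delta+1))$. For all $\rho>0$ and $T\ge1$,
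\begin{equation}\label{eq:general}
A_T\le\frac{8D_0}{\eta T}+12\lambda\eta\gamma+4\beta,\qquad\text{where }\ \beta=\rho^2\lambda^2rd(\delta+1).
\end{equation}
If moreover $\eta=\sqrt{D_0/(\lambda T\gamma)}$, then
\begin{equation}\label{eq:rate}
A_T\le24\sqrt{\frac{\lambda D_0(\rho^2\lambda^2\delta_\rho+\delta\sigma^2)}{T}}
\end{equation}
in each of the following cases:
\begin{itemize}
\item[(i)] the estimator is unbiased, that is, $\E[\frac1r\nabla^0f(W,\xi)]=\nabla f(W)$ for all $W$;
\item[(ii)] $\rho$ is small enough that $\beta\le\sqrt{\lambda D_0\delta\sigma^2/T}$;
\item[(iii)] $\rho$ is arbitrary and $\lambda\eta\ge rd(\delta+1)/\delta_\rho$.
\end{itemize}
\end{theorem}

\begin{remark}
Multiplying $\eta$ by a fixed constant, within the permitted range, changes only the constant $24$. For $\sigma>0$, case (ii) asks for $\rho=\mathcal O(T^{-1/4})$. If also $\rho^2\lambda^2\delta_\rho\le\delta\sigma^2$, then $\delta\le26d$ gives the usual ZO rate $\mathcal O(\sqrt{\lambda D_0d\sigma^2/T})$. Case (iii) is wide at practical sizes: for $m=n=4096$ and $r=64$, it covers every step size within a factor $9\cdot10^4$ of the largest permitted one.
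\end{remark}

Neither the redrawing nor the presence of a bias term can be dropped.

\begin{theorem}[Failure of the Unrestricted Statement]\label{thm:false}
Fix $m,n,r\ge1$ and $\rho>0$. In each of the following settings there is a noiseless objective that has a minimizer and satisfies Assumptions~\ref{as:smooth} and~\ref{as:noise} with $\lambda=3$, and a starting point with $D_0>0$, for which the stated bound holds.
\begin{itemize}
\item[(a)] If the factors are frozen and $r<d$, then $A_T\ge1-r/d$ for all $T$ and $\eta$.
\item[(b)] If the factors are redrawn, and $\eta=\eta(T)$ satisfies $\eta\to0$ and $\eta T\to\infty$, then $\liminf_{T\to\infty}A_T\ge r\rho^2/64$.
\end{itemize}
\end{theorem}

\begin{remark}
For fixed $\rho$ and large $T$, the printed step size is permitted and the printed bound tends to zero. Each part therefore contradicts the convergence theorem as printed. Redrawing takes $(m+n+1)r$ Gaussian samples per step, so Theorem~\ref{thm:conv} does not come with the $\mathcal O(\sqrt d+T)$ sampling cost of the frozen method. Theorem~\ref{thm:var} concerns a single draw and is unaffected.
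\end{remark}

\section{Conclusion}

The exact variance of \TeZO{} follows from one Gaussian identity, applied to the three factors of a summand and then to a dense matrix. A standard descent step gives the claimed convergence rate when the factors are redrawn and the bias is small enough. Without either proviso the rate fails in general.

\begin{thebibliography}{99}

\bibitem[Ajalloeian and Stich(2020)]{ajalloeian2020}
A.~Ajalloeian and S.~U. Stich. On the convergence of SGD with biased gradients. arXiv:2008.00051, 2020.

\bibitem[Chen et~al.(2025)]{chen2025}
Y.~Chen, Y.~Zhang, L.~Cao, K.~Yuan, and Z.~Wen. Enhancing zeroth-order fine-tuning for language models with low-rank structures. In \emph{ICLR}, 2025.

\bibitem[Dong et~al.(2026)]{dong2026}
X.~Dong, Y.~Xu, N.~Wang, X.~Li, P.~Yin, and Z.~Yang. ZO-Act: Efficient zeroth-order fine-tuning via one-shot activation-informed low-rank subspaces. arXiv:2607.01125, 2026.

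\bibitem[Ghadimi and Lan(2013)]{ghadimi2013}
S.~Ghadimi and G.~Lan. Stochastic first- and zeroth-order methods for nonconvex stochastic programming. \emph{SIAM Journal on Optimization}, 23(4):2341--2368, 2013.

\bibitem[Kang et~al.(2026)]{kang2026}
B.~Kang, M.~Richards, and B.~Sabatini. Credit assignment via neural manifold noise correlation. arXiv:2601.02636, 2026.

\bibitem[Kaya and Hashemi(2026)]{kaya2026}
E.~C. Kaya and A.~Hashemi. EGGROLL, unrolled: Understanding and improving low-rank evolution strategies at scale. arXiv:2609.10980, 2026.

\bibitem[Lindeberg(1922)]{lindeberg1922}
J.~W. Lindeberg. Eine neue Herleitung des Exponentialgesetzes in der Wahrscheinlichkeitsrechnung. \emph{Mathematische Zeitschrift}, 15:211--225, 1922.

\bibitem[Ma and Huang(2025)]{ma2025}
S.~Ma and H.~Huang. Revisiting zeroth-order optimization: Minimum-variance two-point estimators and directionally aligned perturbations. In \emph{ICLR}, 2025. arXiv:2510.19975.

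\bibitem[Malladi et~al.(2023)]{malladi2023}
S.~Malladi, T.~Gao, E.~Nichani, A.~Damian, J.~D. Lee, D.~Chen, and S.~Arora. Fine-tuning language models with just forward passes. In \emph{NeurIPS}, 2023.

\bibitem[M\'ori et~al.(1993)]{mori1993}
T.~F. M\'ori, V.~K. Rohatgi, and G.~J. Sz\'ekely. On multivariate skewness and kurtosis. \emph{Theory of Probability and Its Applications}, 38(3):547--551, 1993.

\bibitem[Nesterov and Spokoiny(2017)]{nesterov2017}
Y.~Nesterov and V.~Spokoiny. Random gradient-free minimization of convex functions. \emph{Foundations of Computational Mathematics}, 17(2):527--566, 2017.

\bibitem[Spall(1992)]{spall1992}
J.~C. Spall. Multivariate stochastic approximation using a simultaneous perturbation gradient approximation. \emph{IEEE Transactions on Automatic Control}, 37(3):332--341, 1992.

\bibitem[Sun et~al.(2025)]{sun2025}
Y.~Sun, T.~Huang, L.~Ding, L.~Shen, and D.~Tao. TeZO: Empowering the low-rankness on the temporal dimension in the zeroth-order optimization for fine-tuning LLMs. arXiv:2501.19057, January 2025.

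\bibitem[Yu et~al.(2025)]{yu2025}
Z.~Yu, P.~Zhou, S.~Wang, J.~Li, M.~Tian, and H.~Huang. Zeroth-order fine-tuning of LLMs in random subspaces. In \emph{ICCV}, 2025.

\end{thebibliography}

\appendix

\section{Proofs of Main Theorems}\label{ap:proofs}

\subsection{Proof of Theorem~\ref{thm:var}}

Put $G=\nabla f(W)$ and $q(M)=\ip GM^2\|M\|^2$. By differentiability, $\lim_{\rho\to0}\nabla^0f(W)=\ip GZZ$, and the squared norm of this matrix is $q(Z)$. For $z\sim\mathcal N(0,I_k)$ we have the standard identity
\begin{equation}\label{eq:gauss}
\E\bigl[\|z\|^2zz^\top\bigr]=(k+2)I_k,
\end{equation}
since the off-diagonal entries vanish by symmetry and each diagonal entry is $3+(k-1)$.

\textbf{One summand.} For $X=\tau uv^\top$ we have $\ip GXX=\tau^2(uu^\top)G(vv^\top)$ and $\|X\|^2=\tau^2\|u\|^2\|v\|^2$. Independence and Eq.~\eqref{eq:gauss} with $k=1,m,n$ give
\[
\E[\ip GXX]=G,\qquad \E\,q(X)=\bigl\langle G,\ \E[\|X\|^2\ip GXX]\bigr\rangle=3(m+2)(n+2)\|G\|^2 .
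\]
The first identity holds for every $G$, so the independent centered matrices $X_s$ have covariance $I$. Hence $Z$ has covariance $rI$, which proves the formula for the mean.

\textbf{The mixed terms.} Consider a term of
\[
q(Z)=\sum_{a,b,c,e=1}^r\ip G{X_a}\ip G{X_b}\ip{X_c}{X_e}
\]
whose indices are not all equal. If some index occurs exactly once, the term has mean zero. Otherwise it is quadratic in each of two independent summands, and its mean is determined by their covariances. In both cases the mean is unchanged if we replace the $X_s$ by independent matrices $N_s$ with i.i.d.\ $\mathcal N(0,1)$ entries. Now $\sum_sN_s$ has the law of $\sqrt r\,N_1$, and $q$ is homogeneous of degree four. Thus Eq.~\eqref{eq:gauss} with $k=mn$ gives
\[
\E\,q(Z)-r\,\E\,q(X_1)=\E\,q(\sqrt r\,N_1)-r\,\E\,q(N_1)=(r^2-r)(mn+2)\|G\|^2 .
\]
By Eq.~\eqref{eq:mix}, this says that $r^{-2}\E\,q(Z)=(\delta+1)\|G\|^2$. Subtracting $\|G\|^2$, the squared norm of the mean, gives the variance. \qed

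\subsection{Proof of Theorem~\ref{thm:conv}}

Let $Y=Z/\sqrt r$. Theorem~\ref{thm:var} states that, for every matrix $G$,
\begin{equation}\label{eq:Y}
\E[\ip GYY]=G,\qquad \E[\ip GY^2\|Y\|^2]=(\delta+1)\|G\|^2 .
\end{equation}

\begin{lemma}\label{lem:moments}
We have $\E\|Y\|^4=d(\delta+1)$ and $\E\|Y\|^6\le15(m+2)^3(n+2)^3\le4\delta_\rho/r^2$.
\end{lemma}

\begin{proof}
For the fourth moment, sum the second identity of Eq.~\eqref{eq:Y} over an orthonormal basis of matrices $G$. For the sixth, condition on $u,v$. Each entry of $Y$ is then a centered Gaussian, so $\E_\tau Y_{ij}^6=15(\E_\tau Y_{ij}^2)^3$. The triangle inequality in $L^3$ for $\sum_{i,j}Y_{ij}^2$, followed by convexity, yields
\[
\E_\tau\|Y\|^6\le15\bigl(\E_\tau\|Y\|^2\bigr)^3
=15\Bigl(\frac1r\sum_s\|u_s\|^2\|v_s\|^2\Bigr)^3\le\frac{15}r\sum_s\|u_s\|^6\|v_s\|^6 .
\]
Finally, a $\chi^2_k$ variable has third moment $k(k+2)(k+4)\le(k+2)^3$.
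\end{proof}

Let $\E_t$ denote expectation given $W_t$. Since the factors are redrawn, the current $Y$, $\xi_t$ and $W_t$ are independent. Put $G=\nabla f(W_t,\xi_t)$ and $H=\nabla f(W_t)$, so that $\E_tG=H$ and $\E_t\|G\|^2\le\|H\|^2+\sigma^2$. By Assumption~\ref{as:smooth}, each of $f(W_t\pm\rho Z,\xi_t)$ is within $\lambda\rho^2\|Z\|^2/2$ of its linearization at $W_t$. Therefore
\[
\frac1r\nabla^0f(W_t,\xi_t)=(\ip GY+\varepsilon)Y,\qquad|\varepsilon|\le\tfrac12\rho\lambda\sqrt r\,\|Y\|^2 .
\]
Lemma~\ref{lem:moments} gives $\E_t\varepsilon^2\le\beta/4$ and $\E_t[\varepsilon^2\|Y\|^2]\le\rho^2\lambda^2\delta_\rho$.

The gradient of $f$ is an average of $\lambda$-Lipschitz maps, so it is $\lambda$-Lipschitz. Together with Eq.~\eqref{eq:Y}, this gives
\[
\E_tf(W_{t+1})\le f(W_t)-\eta\|H\|^2-\eta\,\E_t[\varepsilon\ip HY]+\frac{\lambda\eta^2}2\E_t\bigl[(\ip GY+\varepsilon)^2\|Y\|^2\bigr].
\]
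We bound the last two expectations using $|ab|\le\frac18a^2+2b^2$, $(a+b)^2\le\frac32a^2+3b^2$, Eq.~\eqref{eq:Y} and $\delta+1\le2\delta$:
\begin{align*}
\bigl|\E_t[\varepsilon\ip HY]\bigr|&\le\tfrac18\|H\|^2+\tfrac12\beta,\\
\E_t\bigl[(\ip GY+\varepsilon)^2\|Y\|^2\bigr]&\le\tfrac32(\delta+1)(\|H\|^2+\sigma^2)+3\rho^2\lambda^2\delta_\rho
\le\tfrac32(\delta+1)\|H\|^2+3\gamma .
\end{align*}
Since $\lambda\eta(\delta+1)\le1$ and $1-\frac18-\frac34=\frac18$, we obtain
\[
\E_tf(W_{t+1})\le f(W_t)-\frac\eta8\|H\|^2+\frac32\lambda\eta^2\gamma+\frac12\eta\beta .
\]
Take full expectations, which are finite by induction because $f\ge f(W_\star)$. Summing over $t<T$ and dividing by $\eta T/8$ proves Eq.~\eqref{eq:general}.

For the stated step size, $D_0/(\eta T)=\lambda\eta\gamma=\sqrt{\lambda D_0\gamma/T}$. In cases (ii) and (iii), $\beta$ is at most this number, because $\gamma\ge\delta\sigma^2$ and $\gamma\ge\rho^2\lambda^2\delta_\rho$ respectively. In case (i) we have $\E_t[\varepsilon Y]=0$, so the term $\beta$ never arises. This proves Eq.~\eqref{eq:rate}. \qed

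\subsection{Proof of Theorem~\ref{thm:false}}

\textbf{(a) Frozen factors.} Take $f(W,\xi)=\frac12\|W\|^2$. Let $P$ be the orthogonal projection onto the orthogonal complement of $\operatorname{span}\{u_sv_s^\top:s\le r\}$. Every update lies in this span, so
\[
\|\nabla f(W_t)\|^2=\|W_t\|^2\ge\|PW_t\|^2=\|PW_0\|^2 .
\]
As $W_0$ ranges over the $d$ standard basis matrices, the numbers $\E\|PW_0\|^2$ add up to $\E\operatorname{tr}P\ge d-r$. One of them is therefore at least $1-r/d$. For that starting point $D_0=\frac12$.

\textbf{(b) A fixed perturbation rate.} Let $\mu=\rho\sqrt r$ and $\varphi(x)=x^2+\sin x$. Take $f(W,\xi)=\mu^2\varphi(W_{11}/\mu)$ and $W_0=0$. The gradient of $f$ is $3$-Lipschitz, the minimum is attained, and $D_0>0$ because $\varphi'(0)\ne0$. Put $x_t=(W_t)_{11}/\mu$, so that $\|\nabla f(W_t)\|^2=\mu^2\varphi'(x_t)^2$. Eq.~\eqref{eq:iter} becomes
\[
x_{t+1}=x_t-\eta\kappa_t,\qquad\kappa_t=2x_ty_t^2+(\cos x_t)\,y_t\sin y_t,
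\]
where the $y_t$ are independent copies of $y=Z_{11}/\sqrt r$. Since $\E y^2=1$,
\[
\E_t\kappa_t=\psi'(x_t),\qquad\text{where }\ \psi(x)=x^2+\theta\sin x\ \text{ and }\ \theta=\E[y\sin y].
\]
Given $u,v$, the variable $y$ is a centered Gaussian with some variance $\alpha$, and $\E_\tau[y\sin y]=\alpha e^{-\alpha/2}\in[0,2/e]$. Hence $0\le\theta<\frac34$.

The iteration is thus unbiased stochastic gradient descent on $\psi$ rather than on $\varphi$. We have $|\kappa_t|\le(2|x_t|+1)y_t^2\le(|\psi'(x_t)|+2)y_t^2$, so $\E_t\kappa_t^2\le C(1+\psi'(x_t)^2)$ with $C=5\,\E y^4<\infty$. As $|\psi''|\le3$, every $\eta\le1/(3C)$ satisfies
\[
\E_t\psi(x_{t+1})\le\psi(x_t)-\frac\eta2\psi'(x_t)^2+\frac32C\eta^2 .
\]
Summing, and using $\psi(0)=0$ and $\psi\ge-1$, we find
\[
\frac1T\sum_{t<T}\E\,\psi'(x_t)^2\le\frac2{\eta T}+3C\eta\longrightarrow0 .
\]
However, $\varphi'$ and $\psi'$ are never small at the same point. For every $x$,
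\[
\frac1{16}\le(1-\theta)^2(\cos^2x+4x^2)
=\bigl(\varphi'(x)-\psi'(x)\bigr)^2+\bigl(\psi'(x)-\theta\varphi'(x)\bigr)^2
\le4\varphi'(x)^2+4\psi'(x)^2 .
\]
Averaging along the iterates gives $\liminf_{T\to\infty}A_T\ge\mu^2/64=r\rho^2/64$. \qed

\end{document}
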